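# Gradient Noise Versus Curvature Noise: Stepsize Conditions for Second-Order Stationarity in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether negative curvature steps give a stochastic method an asymptotic guarantee that gradient noise does not. We consider objectives that are bounded below with Lipschitz gradient and Hessian, unbiased derivative estimates of bounded variance, and stepsizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

For the stochastic gradient (SG) method with nonincreasing stepsizes and noise that excites every direction, we obtain an exact criterion. A subsequence of the iterates almost surely approaches second-order stationarity, for every such objective, if and only if $\sum\alpha_k/\log^2(k+1)=\infty$. The classical choice $\alpha_k=1/k$ fails. For it we construct smooth coercive functions of four variables on which, from a ball of starting points and with probability as close to one as desired, every limit point of SG is a strict saddle point. Moreover, no stepsize sequence in this class excludes strict saddle limit points for all objectives.

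In contrast, a two-step method that adds a randomly signed negative curvature step with stepsize of order $\sqrt{\alpha_k}$ almost surely approaches second-order stationarity along its entire iterate sequence. It uses one gradient sample and one Hessian sample per iteration. With a curvature stepsize of smaller order, and under a monotonicity condition on the Hessian averaging weights, this guarantee fails even with exact derivatives.

**Keywords:** nonconvex optimization · stochastic approximation · negative curvature · strict saddle points · almost sure convergence

**Mathematics Subject Classification:** 62L20 · 65K05 · 90C15 · 90C26

## 1 Introduction

Let $\{x_k\}$ be generated by an algorithm for minimizing a smooth nonconvex function $f$. Write $g_k:=\nabla f(x_k)$, and let $\lambda_k$ be the leftmost eigenvalue of $\nabla^2f(x_k)$. Curtis and Robinson [9] showed that a deterministic method that alternates descent and negative curvature steps satisfies

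$$\lim_{k\to\infty}g_k=0\quad\text{and}\quad\liminf_{k\to\infty}\lambda_k\ge0.\tag{S}$$

In particular, no limit point is a *strict saddle point*, meaning a stationary point at which the Hessian has a negative eigenvalue. They also proposed a stochastic analogue, which adds to each SG step a randomly signed direction of negative curvature, called *curvature noise*. For that method they proved only a first-order guarantee, which SG already has. This left open whether curvature noise improves the convergence theory.

There is a familiar reason to think that it does not. SG avoids isolated strict saddle points almost surely, because its own noise pushes it away from them. One might therefore expect SG to satisfy (S), or at least the weaker property

$$\lim_{k\to\infty}g_k=0\quad\text{and}\quad\limsup_{k\to\infty}\lambda_k\ge0.\tag{W}$$

We show that both expectations are false in general, and that properly scaled curvature noise restores (S).

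The mechanism is as follows. Measure time by the sum of the stepsizes. Negative curvature needs time of order $\log(1/\alpha_k)$ to amplify gradient noise to a visible size. An iterate that drifts at speed $1/\log(1/\alpha_k)$ can, within that time, reach a place where the unstable direction has become stable and another direction has become unstable. Such a drift lowers the objective only at rate $1/\log^2(1/\alpha_k)$, so it may go on forever. Curvature noise of size $\sqrt{\alpha_k}$ acts in bounded time and cannot be outrun in this way.

### 1.1 Contributions

All results concern objectives that are bounded below with Lipschitz gradient and Hessian, and stepsizes that are square summable but not summable.

- For SG with nonincreasing stepsizes and bounded-variance noise that excites every direction, we prove that $\sum_{k:\lambda_k\le-\epsilon}\alpha_k/\log^2(k+1)<\infty$ almost surely for every $\epsilon>0$; see §2.1. No assumption is made on the set of stationary points.
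- We show that the resulting condition $\sum\alpha_k/\log^2(k+1)=\infty$ is also necessary for (W) to hold for all objectives; see §2.3. The general counterexample has unbounded iterates. For $\alpha_k=O(1/k)$ we give a coercive one, in which SG converges with high probability to a circle of strict saddle points.
- We show that no stepsize sequence ensures (S), even if any further martingale noise with summable variances is injected; see §2.3. This covers the stochastic two-step method of [9] with the diminishing stepsizes analyzed there.
- We prove (S) almost surely for a two-step method with curvature stepsize $\beta_k=\chi\sqrt{\alpha_k}$ and a moving average of Hessian samples; see §3.1. It needs neither growing batches nor knowledge of any problem constant.
- We show that this method can fail to satisfy (S) whenever $\beta_k=o(\sqrt{\alpha_k})$, provided the ratio of $\alpha_k$ to the averaging weight is nonincreasing; see §3.2.

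### 1.2 Prior Related Work

That $g_k\to0$ almost surely for SG is due to Bertsekas and Tsitsiklis [6]. Nonconvergence to unstable equilibria goes back to Pemantle [16] and to Brandière and Duflo [7]. Benaïm [3] treats normally hyperbolic sets. Mertikopoulos et al. [15] treat manifolds of strict saddle points on which the nonzero Hessian eigenvalues stay away from zero. Our circle of strict saddle points does not contradict these results, because eigenvalues change sign along it. It shows that such structural hypotheses cannot simply be dropped.

Without noise, randomly initialized gradient descent does not converge to a strict saddle point [14], although it can need exponential time to pass a chain of them [10]. With noise, and with parameters tuned to a target accuracy, an approximately second-order stationary iterate is found in polynomial time [11, 13]. Those guarantees concern some of the iterates in a finite run, rather than the limit points of a run with diminishing stepsizes.

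Among stochastic methods that use curvature, Arjevani et al. [2] and Berahas et al. [5] give complexity bounds for a prescribed accuracy. Berahas et al. [4] obtain second-order convergence in expectation when the variance of the estimates is driven to zero. Chayti et al. [8] obtain complexity bounds for a cubic Newton method with moving averages of single samples.

Our proofs borrow several ideas. We compare two trajectories, as in [13], and solve for unstable coordinates backward in time, as in [7]. Our spiral is a variant of the classical "Mexican hat" example; see [1]. The random sign in our method is from [9], and the Hessian average is as in [8].

## 2 Stochastic Gradient Methods

Let $\mathcal F$ be the class of twice continuously differentiable functions $f:\mathbb R^n\to\mathbb R$, for any $n$, that are bounded below and have Lipschitz gradient and Hessian. We denote the two Lipschitz constants by $L$ and $\sigma$, and we write $\lambda_k^-:=\max\{0,-\lambda_k\}$. Throughout, the stepsizes are deterministic and satisfy

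$$0<\alpha_k\le1,\qquad\sum_{k=1}^\infty\alpha_k=\infty,\qquad\sum_{k=1}^\infty\alpha_k^2<\infty.\tag{1}$$

The bound $\alpha_k\le 1$ is a normalization, obtained by rescaling $f$ and the noise. We set $t_k:=\sum_{j<k}\alpha_j$. The symbol $\mathbb E_k$ denotes expectation given the history before the samples of iteration $k$ are drawn. The letters $C$ and $c$ denote positive constants that may change from line to line.

The SG iteration, from a deterministic $x_1$, is

$$x_{k+1}=x_k-\alpha_k(g_k+w_k),\qquad\mathbb E_kw_k=0,\qquad\mathbb E_k\|w_k\|^2\le M.\tag{2}$$

We call the noise *exciting* if, for some $m>0$ and all $k$,

$$\mathbb E_k|u^Tw_k|\ge m\quad\text{for all unit vectors }u.\tag{3}$$

Independent standard Gaussian noise is an example. For $f\in\mathcal F$ it is known [6, 17] that (1) and (2) imply, almost surely,

$$g_k\to0,\qquad\sum_k\alpha_k\|g_k\|^2<\infty,\qquad\sum_k\alpha_kw_k\ \text{ converges}.\tag{4}$$

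Besides Doob's maximal inequality, we use two standard facts [12].

- *Burkholder's inequality.* For $1<p<\infty$, the $L^p$ norm of a sum of martingale differences $X_i$ is comparable to that of $(\sum X_i^2)^{1/2}$, with constants depending only on $p$.
- *The conditional Borel–Cantelli lemma.* For adapted $X_i\in[0,1]$, almost surely $\sum X_i$ is finite if and only if the sum of the conditional means is finite.

### 2.1 Time Spent at Points of Negative Curvature

We first show that SG leaves a ball of *fixed* radius in logarithmic time, with probability bounded below. The fact that the radius does not shrink with $k$ is what makes the exponent in Theorem 1 sharp.

**Lemma 1.** *Let $f\in\mathcal F$, let (1)–(3) hold with $\{\alpha_k\}$ nonincreasing, and let $\epsilon\in(0,L]$. Let $K(k)$ be the first index $K$ with $t_K-t_k\ge(16/\epsilon)\log(1/\alpha_k)$. There are constants $r,c_0>0$ and $k_0$ such that, if $k\ge k_0$ and $\lambda_k\le-\epsilon$, then the event*

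$$\max_{k\le j\le K(k)}\|x_j-x_k\|>r$$

*has conditional probability at least $c_0$, given the history at iteration $k$.*

*Proof.* The constants in this proof depend only on $(n,L,\sigma,M,m,\epsilon)$, and in particular not on $r$. Condition on the history. Write $K=K(k)$, $H=\nabla^2f(x_k)$ and $\mu=-\lambda_k\in[\epsilon,L]$, and let $u$ be a unit eigenvector of $H$ for $\lambda_k$. Take $k_0$ so large that $2L\alpha_k\le1$, $\log(1/\alpha_k)\ge1$ and $t_K-t_k\ge1$.

Split $[\epsilon/4,\epsilon/2]$ into $n+1$ equal intervals. One of them has no eigenvalue of $-H$ in its interior; let $\nu$ be its midpoint. Then $A:=H+\nu I$ has no eigenvalue in $(-\vartheta,\vartheta)$, where $\vartheta:=\epsilon/(8(n+1))$. We require $r\le\min\{1,\vartheta/(4\sigma)\}$.

Let $\{x_j\}$ and $\{x_j'\}$ be two conditionally independent continuations of the process from $x_k$. Let $E$ be the event that both stay within distance $r$ of $x_k$ through iteration $K$. With $\Delta_j:=x_j-x_j'$ and $\xi_j:=w_j-w_j'$, we have

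$$\Delta_{j+1}=(I-\alpha_j\bar H_j)\Delta_j-\alpha_j\xi_j,\qquad\Delta_k=0,\tag{5}$$

where $\bar H_j$ is the average Hessian on the segment from $x_j'$ to $x_j$. On $E$, $\|\bar H_j-H\|\le\sigma r$. Define

$$\Pi_j:=\prod_{i=k}^{j-1}(1+\nu\alpha_i),\qquad\Gamma_j:=\prod_{i=k}^{j-1}(1+\mu\alpha_i),$$

$$S_j:=\sum_{i=k}^{j-1}\frac{\alpha_i\xi_i}{\Pi_{i+1}},\qquad Z:=\max_{k\le j\le K}\|S_j\|,\qquad Y:=\sum_{i=k}^{K-1}\frac{\alpha_iu^T\xi_i}{\Gamma_{i+1}}.$$

Note that $\Gamma_j\ge\Pi_j\ge e^{\nu(t_j-t_k)/2}$, and so $\Pi_K\ge\alpha_k^{-2}$.

We first show that $Y$ is small on $E$. Let $y_j:=\Delta_j/\Pi_j+S_j$ and $\tilde\alpha_j:=\alpha_j/(1+\nu\alpha_j)$. Then (5) becomes

$$y_{j+1}=(I-\tilde\alpha_jA)y_j+\tilde\alpha_jh_j,\qquad h_j:=(H-\bar H_j)y_j+(\bar H_j+\nu I)S_j.$$

On $E$ we have $\|h_j\|\le B:=\sigma r\max_{k\le i\le K}\|y_i\|+2LZ$. Let $P_+$ and $P_-$ project onto the positive and negative eigenspaces of $A$. Then

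$$\|P_+y_{j+1}\|\le(1-\vartheta\tilde\alpha_j)\|P_+y_j\|+\tilde\alpha_jB,\qquad\|P_-y_{j+1}\|\ge(1+\vartheta\tilde\alpha_j)\|P_-y_j\|-\tilde\alpha_jB.$$

Forward induction from $y_k=0$ gives $\|P_+y_j\|\le B/\vartheta$. Backward induction from $K$ gives $\|P_-y_j\|\le\max\{\|y_K\|,B/\vartheta\}$. Since $\sigma r\le\vartheta/4$, it follows that $\max_j\|y_j\|\le2\|y_K\|+8LZ/\vartheta$. Also $\|y_K\|\le2\alpha_k^2+Z$. Hence

$$\|\Delta_j\|\le C\,\Pi_j(Z+\alpha_k^2)\qquad\text{for }k\le j\le K.$$

Now multiply (5) by $u^T/\Gamma_{j+1}$ and sum over $j$. The identity

$$(\mu-\nu)\frac{\alpha_j\Pi_j}{\Gamma_{j+1}}=\frac{\Pi_j}{\Gamma_j}-\frac{\Pi_{j+1}}{\Gamma_{j+1}}$$

shows that $\sum_j\alpha_j\Pi_j/\Gamma_{j+1}\le2/\epsilon$. Thus, on $E$,

$$|Y|\le\frac{2r}{\Gamma_K}+\sigma r\sum_{j=k}^{K-1}\frac{\alpha_j\|\Delta_j\|}{\Gamma_{j+1}}\le C_1(rZ+\alpha_k^2).\tag{6}$$

We next show that (6) fails with probability bounded below. Let $s^2$ be the sum of $\alpha_i^2$ over the indices $i\ge k$ with $t_i<t_k+1$, so that $s\ge\alpha_k$. Let $\bar\alpha(t):=\alpha_i$ for $t\in[t_i-t_k,t_{i+1}-t_k)$. Because $\bar\alpha$ is nonincreasing,

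$$\sum_{i\ge k}\frac{\alpha_i^2}{\Pi_{i+1}^2}\le\int_0^\infty\bar\alpha(t)e^{-\nu t}\,dt\le C\int_0^1\bar\alpha(t)\,dt\le Cs^2.$$

Hence $\mathbb EY^2\le Cs^2$, and Doob's inequality gives $\mathbb EZ^2\le Cs^2$.

By (3) and Jensen's inequality, $\mathbb E|u^T\xi_i|\ge m$. Also $\Gamma_{i+1}\le e^{2L}$ when $t_i<t_k+1$. Burkholder's inequality, followed by Jensen's inequality for the Euclidean norm, gives

$$\|Y\|_{L^{3/2}}\ge c\,\mathbb E\Big(\sum_i\frac{\alpha_i^2(u^T\xi_i)^2}{\Gamma_{i+1}^2}\Big)^{1/2}\ge c\Big(\sum_i\frac{\alpha_i^2m^2}{\Gamma_{i+1}^2}\Big)^{1/2}\ge cs.$$

By Hölder's inequality, for any $c_1>0$,

$$\mathbb E|Y|^{3/2}\le(c_1s)^{3/2}+(\mathbb EY^2)^{3/4}\,\mathbb P(|Y|\ge c_1s)^{1/4}.$$

So there are $c_1,c_0>0$ with $\mathbb P(|Y|\ge c_1s)\ge4c_0$.

Choose $r$ so small that $\mathbb P(C_1rZ\ge c_1s/2)\le2c_0$. Enlarge $k_0$ so that $C_1\alpha_k<c_1/2$. Then (6) fails with probability at least $2c_0$, so $\mathbb P(E^c)\ge2c_0$. The two continuations have the same law, so each leaves the ball with probability at least $c_0$. ∎

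**Theorem 1.** *Let $f\in\mathcal F$, and let (1)–(3) hold with $\{\alpha_k\}$ nonincreasing. Then, almost surely,*

$$\sum_{k:\,\lambda_k\le-\epsilon}\frac{\alpha_k}{\log^2(k+1)}<\infty\qquad\text{for every }\epsilon>0.$$

*In particular, (W) holds almost surely if*

$$\sum_{k=1}^\infty\frac{\alpha_k}{\log^2(k+1)}=\infty.\tag{7}$$

*Proof.* It suffices to treat a fixed $\epsilon\in(0,L]$. Let $k_1$ be the first $k\ge k_0$ with $\lambda_k\le-\epsilon$, and let $k_{i+1}$ be the first such $k\ge K(k_i)$. Terms with $k_i=\infty$ are omitted below. Call the indices in $[k_i,K(k_i))$ the $i$th epoch, and set $\ell_i:=\log(1/\alpha_{k_i})\ge1$. The stepsizes in this epoch sum to at most $C\ell_i$. Let $X_i$ be the indicator of the event in Lemma 1 for $k=k_i$.

By (4), for all large $i$ the partial sums of $\alpha_jw_j$ within epoch $i$ have norm at most $r/2$. For such $i$, if $X_i=1$, then the Cauchy–Schwarz inequality gives

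$$\frac{r^2}{4}\le\Big(\sum_{j\in\text{epoch }i}\alpha_j\|g_j\|\Big)^2\le C\ell_i\sum_{j\in\text{epoch }i}\alpha_j\|g_j\|^2.$$

By (4) again, $\sum_iX_i/\ell_i<\infty$ almost surely. Lemma 1 and the conditional Borel–Cantelli lemma then give $\sum_i1/\ell_i<\infty$.

Every $k\ge k_0$ with $\lambda_k\le-\epsilon$ lies in an epoch. By monotonicity, the sum of $\alpha_k/\log^2(1/\alpha_k)$ over epoch $i$ is at most $C/\ell_i$. This proves the claim with $\log(1/\alpha_k)$ in place of $\log(k+1)$. Finally, the indices with $\alpha_k<(k+1)^{-2}$ contribute a finite amount, and all other indices satisfy $\log(1/\alpha_k)\le2\log(k+1)$. ∎

### 2.2 A Family of Objective Functions

All of our negative results come from one construction. A *clock* variable $p$ moves forward at a prescribed speed. It controls the curvature in one or two *transverse* variables $z_i$, each of which becomes stable again before the noise in it has grown.

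**Curvature.** Let $a_0:=10^{-4}$. Fix a smooth $2\pi$-periodic function $a_1$ with values in $[-a_0,1]$, equal to $1$ on $[1/2,5/2]$ and to $-a_0$ on $[\pi,2\pi]$. Let $a_2(\theta):=a_1(\theta-\pi)$. Then

$$\min\{a_1(\theta),a_2(\theta)\}=-a_0\qquad\text{for all }\theta.\tag{8}$$

Fix also a smooth, compactly supported function $q$ with $q(z)=z^2/2$ on $[-1,1]$.

**Speed.** Let $\ell:\mathbb R\to(0,\infty)$ be smooth and nondecreasing, with

$$\ell(s+10)\le4\ell(s)\qquad\text{and}\qquad\int_0^\infty\frac{ds}{\ell(s)}<\infty.\tag{9}$$

Let $v$ be smooth with $0<v\le1/\ell$, and set $U(s):=\int_s^\infty v$. When there are two transverse variables, we take $v=1/\ell$. When there is one, we allow $v<1/\ell$ on the *waiting zones* $[1,2]+2\pi\mathbb Z$, but nowhere else.

**The straight clock.** Here $p\in\mathbb R$, $\psi(p)=\theta(p)=p$, and $s_0:=0$. We require that $\ell$ equal a sufficiently large absolute constant $\ell_0$ on $(-\infty,0]$, and that every derivative of $v$ be bounded. The objective is

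$$f(p,z)=U(\psi(p))+\sum_ia_i(\theta(p))\,q(z_i).\tag{10}$$

It is $C^\infty$ and belongs to $\mathcal F$.

**The spiral clock.** Here $p\in\mathbb R^2$ and $r:=\|p\|$. We require that $\ell(s)=e^{\kappa s}$ with $\kappa\in(0,1/8]$, and that every derivative of $v$ be $O(e^{-\kappa s})$. The number $s_0$ is sufficiently large, depending only on $\kappa$.

For $r>1$, let $\zeta(p)\in(-\pi,\pi]$ be $\arg p-1/(r-1)$ reduced modulo $2\pi$, and set

$$\theta(p):=\frac1{r-1}+\zeta(p),\qquad\psi(p):=\theta(p)-\int_1^r\Big(1-\frac1t\Big)^2dt.$$

Thus $\theta$ is a determination of $\arg p$. On the strip $\Omega:=\{1<r<5/4,\ |\zeta|<1\}$, a calculation in polar coordinates gives

$$\nabla\zeta^T\nabla\psi=\frac1{r^2}-\frac1{(r-1)^2}\Big(1-\frac1r\Big)^2=0.\tag{11}$$

On $\Omega$ we also have $|\theta-\psi|\le1/100$, and $\nabla\theta$ and $\nabla^2\psi$ are bounded. As $\psi\to\infty$,

$$\|\nabla\psi\|\to1,\qquad\|\nabla\zeta\|=O(\psi^2),\qquad\|\nabla^2\zeta\|=O(\psi^3).\tag{12}$$

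The objective is

$$f(p,z)=J_1(r)\Big(J_2(\zeta)\,U(\psi)+\sum_ia_i(\arg p)\,q(z_i)\Big)+J_3(p,z),$$

where $J_2(\zeta)U(\psi)$ is read as zero for $r\le1$. The functions $J_1,J_2,J_3$ are smooth and satisfy the following.

- $J_1$ equals one on $[3/4,5/4]$ and is supported in $(1/2,3/2)$.
- $J_2$ equals one on $[-1,1]$ and is supported in $(-2,2)$.
- $J_3(x)$ vanishes for $\|x\|\le3$ and equals $\|x\|^2$ for $\|x\|\ge4$.

As $r\downarrow1$, the derivatives of $\zeta$ grow polynomially in $\psi$, while $U$ and its derivatives decay exponentially. Hence $f$ is $C^\infty$. It is coercive and belongs to $\mathcal F$. It agrees with (10) when $p\in\Omega$ and $|z_i|\le1$.

Every point of the circle

$$\mathcal C:=\{(p,z):\|p\|=1,\ z=0\}$$

is stationary. The Hessian there is diagonal, with entries $0$, $0$ and $a_i(\arg p)$.

**Timing.** Let $V_k>0$ be nonincreasing with limit zero. It will measure the variance of all the noise from iteration $k$ onward. Define

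$$v^*(u):=\max_{|u'-u|\le1/10}v(u'),\qquad T(s):=\frac12\int_{s_0}^s\frac{du}{v^*(u)}.$$

We will see that the clock cannot reach $s$ before time $T(s)$. By (9),

$$T(s)\ge\frac18\int_{s_0}^s\ell(u)\,du\qquad\text{for }s\ge s_0.\tag{13}$$

The condition that ties the objective to the noise is that, for some constant $C_*$,

$$V_k^{1/4}\le C_*e^{-\ell(s)}\qquad\text{whenever }t_k\ge T(s).\tag{14}$$

The next lemma is deterministic.

**Lemma 2.** *Consider either clock, and suppose that (1) and (14) hold. There are a ball $\mathcal B$ and a number $\epsilon_0>0$ with the following property. Suppose that $x_1\in\mathcal B$ and, for all $k$,*

$$y_{k+1}=y_k-\alpha_k\nabla f(x_k),\qquad\|y_k-x_k\|\le\epsilon_0V_k^{1/4}.\tag{15}$$

*Write $y_k=(p_k,z_k)$, $x_k=(p_k',z_k')$, $s_k:=\psi(p_k)$ and $v_k:=v(\psi(p_k'))$ for $k\ge1$. Then $f$ is given by (10), with $q(z_i)=z_i^2/2$, near every $x_k$. Moreover $s_k\to\infty$, and for all $k$,*

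$$t_k\ge T(s_k),\qquad|z_{k,i}|\le\frac1{\ell(s_k)},\tag{16}$$

$$\tfrac12\alpha_kv_k\le s_{k+1}-s_k\le2\alpha_kv_k.\tag{17}$$

*For the spiral clock, the set of limit points of $\{x_k\}$ is $\mathcal C$.*

*Proof.* Statements about $\zeta$ and $\Omega$ apply only to the spiral clock. Choose $\mathcal B$ and $\epsilon_0\le1/C_*$ so that (15) forces

$$s_0-1<s_1<s_0,\qquad|z_{1,i}|<e^{-\ell(s_0)},\qquad p_1\in\Omega,\qquad|\zeta(p_1)|<1/4.$$

We argue by induction. Suppose that (16), $p_j\in\Omega$ and $|\zeta(p_j)|\le1/2$ hold for all indices $j\le k$, and that (17) holds for $j<k$. This is true for $k=1$. By (14) and (15),

$$\|y_j-x_j\|\le e^{-\ell(s_j)}\le1/\ell(s_j)\qquad\text{for }j\le k.\tag{18}$$

*The clock.* By (12), $\Omega$ contains a ball of radius $c/s_k^2$ around $p_k$. This radius is much larger than $1/\ell(s_k)$. So (10) applies at $x_k$, with $|z_{k,i}'|\le2/\ell(s_k)<1$, and

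$$\nabla_pf(x_k)=-v_k\nabla\psi(p_k')+\tfrac12\sum_ia_i'(\theta(p_k'))\,(z_{k,i}')^2\,\nabla\theta(p_k').$$

The last sum is $O(\ell(s_k)^{-2})$. If $v_k<1/\ell(\psi(p_k'))$, then the clock is in a waiting zone, where this sum vanishes. Otherwise $v_k\ge1/(4\ell(s_k))$. In both cases $v_k\le4/\ell(s_k)$, and

$$p_{k+1}-p_k=\alpha_kv_k\big(\nabla\psi(p_k)+O(1/\ell(s_k))\big).\tag{19}$$

Taylor's theorem now gives (17) for the index $k$.

Both $s_{k+1}-s_k$ and $|\psi(p_k')-s_k|$ are at most $1/20$. Hence $v^*\ge v_k$ on $[s_k,s_{k+1}]$, and so $T(s_{k+1})-T(s_k)\le\alpha_k$. This proves $t_{k+1}\ge T(s_{k+1})$.

*The strip.* By (11), (12), (17) and (19), for $j\le k$,

$$|\zeta(p_{j+1})-\zeta(p_j)|\le C\,\frac{s_j^3}{\ell(s_j)}\,(s_{j+1}-s_j).$$

The sum of these terms is at most $C\int_{s_0-1}^\infty s^3e^{-\kappa s}\,ds$, which is less than $1/4$ for large $s_0$. Thus $p_{k+1}\in\Omega$ and $|\zeta(p_{k+1})|\le1/2$.

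*The transverse variables.* Fix $i$ and drop it from the notation. The *reset intervals* of this coordinate are the intervals $[1,2]+(i-1)\pi+2\pi\mathbb Z$. Let $[S,S+1]$ be the last reset interval contained in $[s_1,s_{k+1}]$. If there is none, set $S:=s_0-1$. In either case $s_{k+1}\le S+9$. Put $\bar\ell:=\ell(S)$.

With $a:=a_i(\theta(p_j'))$, the recursion is

$$z_{j+1}=(1-\alpha_ja)z_j+\alpha_ja\,(z_j-z_j').$$

For $j\le k$ with $s_j\ge S$, (18) gives $|z_j-z_j'|\le e^{-\bar\ell}$. Hence

$$|z_{j+1}|\le(1-\alpha_j)|z_j|+\alpha_je^{-\bar\ell}\qquad\text{if }a=1,\tag{20}$$

$$|z_{j+1}|\le(1+2a_0\alpha_j)\max\{|z_j|,e^{-\bar\ell}\}\qquad\text{in all cases}.\tag{21}$$

Suppose that a reset interval was crossed. The steps with $s_j\in[S,S+1)$ have $a=1$ and $v_j\le4/\bar\ell$, and together they advance the clock by at least $1/2$. By (17), their stepsizes sum to at least $\bar\ell/16$. By (20), we have $|z|\le2e^{-\bar\ell/16}$ after these steps. If no reset interval was crossed, the same bound holds at $j=1$.

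From then on, steps with $a=1$ do not increase $\max\{|z|,e^{-\bar\ell}\}$. The other steps occur outside the waiting zones, so they have $v_j\ge1/(4\bar\ell)$. By (17), their stepsizes sum to at most $72\bar\ell$. Since $\bar\ell$ is large, (21) yields

$$|z_{k+1}|\le2\exp\big(-\bar\ell/16+144a_0\bar\ell\big)\le2e^{-\bar\ell/32}\le\frac1{4\bar\ell}\le\frac1{\ell(s_{k+1})}.$$

This completes the induction.

Since $v$ is positive and continuous, (1) and (17) force $s_k\to\infty$. Hence $z_k\to0$ and $s_{k+1}-s_k\to0$. For the spiral clock, $\|p_k\|\to1$, and the angle $\theta(p_k)$ tends to infinity with vanishing increments. As $x_k-y_k\to0$, the limit set is $\mathcal C$. ∎

To pass to random noise we dilate the objective. Let $f_R(x):=R^2f(x/R)$, so that $\nabla^2f_R(x)=\nabla^2f(x/R)$.

**Lemma 3.** *In the setting of Lemma 2, let $Q>0$ and $\delta\in(0,1)$. There is $R>0$ with the following property. Suppose that $x_1\in R\mathcal B$ and, for all $k$,*

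$$x_{k+1}=x_k-\alpha_k\nabla f_R(x_k)+e_k,\qquad\mathbb E_ke_k=0,\qquad\sum_{j\ge k}\mathbb E\|e_j\|^2\le QV_k.$$

*Then, with probability at least $1-\delta$, the sequence $\{x_k/R\}$ satisfies the hypotheses of Lemma 2.*

*Proof.* The series $N_k:=\sum_{j\ge k}e_j$ converges almost surely. The points $y_k:=(x_k+N_k)/R$ satisfy $y_{k+1}=y_k-\alpha_k\nabla f(x_k/R)$.

For $i\ge0$, let $k_i$ be the first index with $V_{k_i}\le4^{-i}V_1$. By Doob's inequality, $\mathbb E\sup_{k\ge k_i}\|N_k\|^2\le16Q\,4^{-i}V_1$. For $k_i\le k<k_{i+1}$ we have $V_k>4^{-i-1}V_1$. Summing over $i$ gives

$$\mathbb E\sup_k\frac{\|N_k\|^2}{V_k^{1/2}}\le64\,QV_1^{1/2}.$$

By Markov's inequality, if $R$ is large, then with probability at least $1-\delta$ we have $\|N_k\|/R\le\epsilon_0V_k^{1/4}$ for all $k$. ∎

### 2.3 Strict Saddle Points as Limit Points

We now show that (7) is necessary. The objectives below depend on the noise only through its variance bound.

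**Theorem 2.** *Let (1) hold, and let $M>0$ and $\delta\in(0,1)$.*

*(a) Suppose that $\{\alpha_k\}$ is nonincreasing and that (7) fails. Then there are a $C^\infty$ function in $\mathcal F$ on $\mathbb R^3$ and a ball such that every process (2) started in this ball satisfies*

$$\mathbb P\big(\lambda_k\le-10^{-4}\text{ for all }k\big)\ge1-\delta.$$

*(b) Suppose instead that $\alpha_k\le A/k$ for some $A>0$. Then the same holds for a coercive $C^\infty$ function in $\mathcal F$ on $\mathbb R^4$. In addition, with probability at least $1-\delta$, the iterates are bounded and their limit points form a circle of strict saddle points.*

*Proof.* We use two transverse variables, $v=1/\ell$, $V_k:=\sum_{j\ge k}\alpha_j^2$ and $Q:=M$. Wherever (10) holds with $q(z_i)=z_i^2/2$, (8) shows that the Hessian has a diagonal entry equal to $-a_0$. By Lemmas 2 and 3, it therefore suffices to choose $\ell$ so that (14) holds. Only $s\ge s_0$ needs attention, since smaller $s$ are covered by enlarging $C_*$.

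(b) Use the spiral clock with $\kappa:=\min\{1/8,1/(32A)\}$. We have $V_k\le C/k$ and $t_k\le A(1+\log k)$, so $V_k^{1/4}\le Ce^{-t_k/(4A)}$. By (13), $T(s)\ge4A(\ell(s)-\ell(s_0))$. This gives (14).

(a) Use the straight clock. Monotonicity and the failure of (7) give $k\alpha_k\le t_{k+1}\le C\log^2(k+1)$. Hence $V_k^{1/4}\le Ck^{-1/5}$. Let $k(t)$ be the first index with $t_{k(t)}\ge t$, and define the nondecreasing function

$$\Lambda(t):=\max\{\ell_0,\tfrac15\log k(t)\}.$$

Then

$$V_k^{1/4}\le Ce^{-\Lambda(t)}\quad\text{if }t_k\ge t,\qquad\int_0^\infty\frac{dt}{\Lambda(t)^2}\le25\sum_k\frac{\alpha_k}{\log^2(k+1)}<\infty.\tag{22}$$

Starting from $\ell_0$ and $\tau_0:=0$, define

$$\tau_{i+1}:=\tau_i+\ell_i,\qquad\ell_{i+1}:=\begin{cases}2\ell_i&\text{if }\Lambda(\tau_i)\ge2\ell_i,\\ \ell_i&\text{otherwise.}\end{cases}$$

By induction, $\ell_{i+1}\le\Lambda(\tau_i)$.

We claim that $\sum_i1/\ell_i<\infty$. The indices at which $\ell_i$ doubles contribute at most $2/\ell_0$. For any other $i\ge1$, we have $\Lambda<2\ell_i$ on $[\tau_{i-1},\tau_i]$, an interval of length at least $\ell_i/2$. The integral of $\Lambda^{-2}$ over this interval is therefore at least $1/(8\ell_i)$, and the claim follows from (22).

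On $[10i,10i+10]$, let $\ell$ interpolate from $\ell_i$ to $\ell_{i+1}$, using a fixed smooth nondecreasing profile that is constant near both ends. Then (9) holds, and every derivative of $1/\ell$ is bounded. For $s$ in this interval, (13) gives $T(s)\ge\tau_i$, while $\ell(s)\le\ell_{i+1}\le\Lambda(\tau_i)$. So (22) implies (14). ∎

Theorems 1 and 2(a) together give the exact criterion.

**Corollary 1.** *Let $\{\alpha_k\}$ be nonincreasing and satisfy (1). Then (W) holds almost surely, for every $f\in\mathcal F$, every starting point and all noise satisfying (2) and (3), if and only if (7) holds. The same equivalence holds if the noise is restricted to be independent standard Gaussian.*

For example, stepsizes that behave like $(\log k)^a/k$ with $a\ge0$ satisfy the criterion exactly when $a\ge1$. Stepsizes $k^{-a}$ with $1/2<a<1$ satisfy it too. However, no stepsizes satisfying (1) give the stronger property (S).

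**Theorem 3.** *Let (1) hold, let $b_k>0$ satisfy $\sum b_k^2<\infty$, and let $\delta\in(0,1)$. There are a coercive $C^\infty$ function $f\in\mathcal F$ on $\mathbb R^3$ and a ball with the following property. Every process*

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+e_k,\qquad\mathbb E_ke_k=0,\qquad\mathbb E\|e_k\|^2\le b_k^2,$$

*started in this ball has, with probability at least $1-\delta$, a limit point that is a strict saddle point with leftmost eigenvalue $-10^{-4}$.*

*Proof.* Use the spiral clock with $\kappa=1/8$ and one transverse variable. We show that (14) can be arranged for *any* positive nonincreasing sequence $V_k\to0$.

For each integer $i$ with $2\pi i\ge s_0$, choose $\eta_i\in(0,1]$ so small that

$$t_k\ge\frac1{5\eta_i}\quad\Longrightarrow\quad V_k^{1/4}\le e^{-\ell(2\pi i+9)}.$$

Fix a smooth $J:\mathbb R\to[0,1]$ that is supported in $(1,2)$ and equals one on $[1.2,1.8]$. Set

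$$v(s):=\frac1{\ell(s)}\Big(1-\sum_i(1-\eta_i)J(s-2\pi i)\Big).$$

Every derivative of $v$ is $O(e^{-\kappa s})$. Also $v^*\le\eta_i$ on $2\pi i+[1.3,1.7]$. Hence, for $s\in[2\pi i+2,\,2\pi(i+1)+2]$, we have $T(s)\ge1/(5\eta_i)$ and $\ell(s)\le\ell(2\pi i+9)$. This gives (14) for all large $s$, and the remaining $s$ are covered by enlarging $C_*$.

Now take $V_k:=\sum_{j\ge k}b_j^2$ and $Q:=1$. By Lemmas 2 and 3, with probability at least $1-\delta$ the limit set for the objective $f_R$ is the whole circle $R\,\mathcal C$. On half of this circle the leftmost eigenvalue is $-a_0$. ∎

We add three remarks.

- For standard Gaussian noise, the conclusions about limit points in Theorems 2(b) and 3 can be made to hold with positive probability from every starting point. Apply the theorems to the stepsizes $\alpha_2,\alpha_3,\dots$, and note that $x_2$ lands in the required ball with positive probability.
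- Algorithm 3 of [9] takes the step $\alpha_ks_k+\beta_k\omega_kd_k$, where $\omega_k$ is an independent, centered, bounded scalar. Its diminishing-stepsize analysis uses $\beta_k=\chi\alpha_k$. If $-s_k$ is an unbiased gradient estimate of bounded variance and $d_k$ is bounded, this is an instance of (2). Theorems 2 and 3 then apply, even when $d_k$ is an exact leftmost eigenvector of the true Hessian.
- The examples are $C^\infty$ but not analytic. We make no negative claim for analytic objectives.

## 3 Two-Step Method with Curvature Noise

We make two changes to the stochastic two-step method of [9]. First, the direction of negative curvature is computed from a moving average of the Hessian samples. Second, its stepsize is raised from order $\alpha_k$ to order $\sqrt{\alpha_k}$.

Isotropic noise of this size would prevent convergence even on a strongly convex quadratic. Curvature noise does not, because it lowers the objective on average and fades as the negative curvature disappears.

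---

**Algorithm 1** Two-Step Method with Averaged Curvature

**Require:** $x_1\in\mathbb R^n$, $\gamma\in(0,1]$, positive stepsizes $\{\alpha_k\}$ and $\{\beta_k\}$, and weights $\{\rho_k\}\subset(0,1]$

Set $B_1\gets0$. For $k=1,2,\dots$:

1. Set $\mu_k\gets\min\{1,\max\{0,-\lambda_{\min}(B_k)\}\}$.
2. Choose $d_k$ with $\|d_k\|=\mu_k$ and $d_k^TB_kd_k\le-\gamma\mu_k^3$.
3. Draw a gradient estimate $G_k$ and a symmetric Hessian estimate $H_k$ at $x_k$.
4. Draw $\omega_k$ uniformly from $\{-1,1\}$, independently of everything so far.
5. Set $x_{k+1}\gets x_k-\alpha_kG_k+\beta_k\omega_kd_k$.
6. Set $B_{k+1}\gets(1-\rho_k)B_k+\rho_kH_k$.

---

A scaled leftmost eigenvector of $B_k$ satisfies Step 2, and $\gamma<1$ allows an approximate one. We regard $d_k$ as part of the history in $\mathbb E_k$. We assume

$$\mathbb E_kG_k=g_k,\qquad\mathbb E_k\|G_k-g_k\|^2\le M(1+\|g_k\|^2),\tag{23}$$

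$$\mathbb E_kH_k=\nabla^2f(x_k),\qquad\mathbb E_k\|H_k-\nabla^2f(x_k)\|_F^2\le M.\tag{24}$$

The two estimates may come from the same sample, and the noise need not be exciting. For the weights we assume

$$\alpha_k/\rho_k\to0\qquad\text{and}\qquad\sum_k\rho_k^2<\infty.\tag{25}$$

Such weights exist whenever (1) holds. One choice is $\rho_k=\min\{1,\alpha_k(\sum_{j\ge k}\alpha_j^2)^{-1/4}\}$. For $\alpha_k=1/k$ one may take $\rho_k=k^{-2/3}$.

### 3.1 Convergence Analysis

The main difficulty is that $B_k$ lags behind the current Hessian. The curvature steps are too long for this lag to be controlled by adding up their lengths. We instead put the lag into a merit function, so that the random sign cancels its first-order variation.

Define probability measures by $\nu_1:=\delta_{x_1}$ and $\nu_{k+1}:=(1-\rho_k)\nu_k+\rho_k\delta_{x_k}$, where $\delta_x$ is the point mass at $x$. With $\phi(y):=\|y\|^3/(1+\|y\|^3)$, set

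$$D_k:=\int\phi(x_k-y)\,\nu_k(dy),\qquad Z_k:=B_k-\int\nabla^2f(y)\,\nu_k(dy),$$

$$W_k:=f(x_k)-\inf f+D_k+\|Z_k\|_F^2,\qquad\mathcal R_k:=\|g_k\|^2+\mu_k^3+D_k+\|Z_k\|_F^2.$$

The function $\phi$ takes values in $[0,1]$ and has Lipschitz gradient and Hessian. It also satisfies

$$\|\nabla\phi\|\le C\phi^{2/3},\qquad\|\nabla^2\phi\|\le C\phi^{1/3},\qquad\min\{\|y\|,1\}\le C\phi(y)^{1/3}.\tag{26}$$

Since $\nabla^2f$ is bounded and Lipschitz, (26) and Jensen's inequality give

$$\|B_k-\nabla^2f(x_k)\|\le\|Z_k\|_F+CD_k^{1/3}.\tag{27}$$

It follows that

$$\min\{\lambda_k^-,1\}^3\le C\,\mathcal R_k.\tag{28}$$

**Lemma 4.** *Let $f\in\mathcal F$, let (1) and (23)–(25) hold, and let $\beta_k=\chi\sqrt{\alpha_k}$ for some $\chi>0$. There are constants $c,C>0$ such that, for all $k$ beyond a deterministic index,*

$$\mathbb E_kW_{k+1}\le W_k-c\,\alpha_k\mathcal R_k+C\rho_k^2.$$

*Proof.* The function

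$$\Phi(x):=f(x)+\int\phi(x-y)\,\nu_{k+1}(dy)$$

is determined by the history at iteration $k$. Its gradient and Hessian are Lipschitz, with constants independent of $k$. By construction,

$$\Phi(x_k)=f(x_k)+(1-\rho_k)D_k,\qquad\Phi(x_{k+1})=f(x_{k+1})+D_{k+1}.$$

By (26), (27) and Jensen's inequality,

$$\|\nabla\Phi(x_k)-g_k\|\le CD_k^{2/3},\qquad\|\nabla^2\Phi(x_k)-B_k\|\le\|Z_k\|_F+CD_k^{1/3}.$$

Let $\hat x_k:=x_k-\alpha_kG_k$. By (23), Young's inequality and $D_k\le1$,

$$\begin{aligned}\mathbb E_k\Phi(\hat x_k)&\le\Phi(x_k)-\alpha_k\|g_k\|^2+C\alpha_k\|g_k\|D_k^{2/3}+C\alpha_k^2(1+\|g_k\|^2)\\&\le\Phi(x_k)-\tfrac34\alpha_k\|g_k\|^2+C\alpha_kD_k+C\alpha_k^2(1+\|g_k\|^2).\end{aligned}$$

Next expand $\Phi$ around $\hat x_k$ and average over $\omega_k$. The linear term vanishes, so

$$\begin{aligned}\mathbb E_{\omega_k}\Phi(x_{k+1})-\Phi(\hat x_k)&\le\tfrac12\beta_k^2\,d_k^T\nabla^2\Phi(\hat x_k)d_k+C\beta_k^3\mu_k^3\\&\le-\tfrac12\gamma\beta_k^2\mu_k^3+C\beta_k^2\mu_k^2\big(\|Z_k\|_F+D_k^{1/3}+\alpha_k\|G_k\|\big)+C\beta_k^3\mu_k^3.\end{aligned}$$

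Since $\mu_k\le1$, Young's inequality gives, for every $\eta>0$,

$$\mu_k^2\big(\|Z_k\|_F+D_k^{1/3}\big)\le\eta\mu_k^3+C_\eta\big(\|Z_k\|_F^2+D_k\big).$$

Finally, $Z_{k+1}=(1-\rho_k)Z_k+\rho_k(H_k-\nabla^2f(x_k))$. By (24),

$$\mathbb E_k\|Z_{k+1}\|_F^2\le(1-\rho_k)\|Z_k\|_F^2+M\rho_k^2.$$

Fix a small $\eta$ and add these estimates. Since $\beta_k^2=\chi^2\alpha_k\to0$, for all large $k$ we obtain

$$\mathbb E_kW_{k+1}\le W_k-\tfrac12\alpha_k\|g_k\|^2-\tfrac14\gamma\chi^2\alpha_k\mu_k^3-(\rho_k-C\alpha_k)\big(D_k+\|Z_k\|_F^2\big)+C(\alpha_k^2+\rho_k^2).$$

The claim follows because $\alpha_k/\rho_k\to0$. ∎

**Theorem 4.** *Let $f\in\mathcal F$, let (1) and (23)–(25) hold, and let $\beta_k=\chi\sqrt{\alpha_k}$ for some $\chi>0$. From any starting point, Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^\infty\alpha_k\big(\|g_k\|^2+\min\{\lambda_k^-,1\}^3\big)<\infty,$$

*and (S) holds almost surely. In particular, almost surely every limit point is second-order stationary.*

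*Proof.* By induction, $x_k$ and $B_k$ have finite second moments, so each $\mathbb EW_k$ is finite. Since $W_k\ge0$, summing the inequality of Lemma 4 gives

$$\mathbb E\sum_k\alpha_k\mathcal R_k<\infty.\tag{29}$$

With (28), this proves the first claim.

Partition the indices into consecutive blocks $I_1,I_2,\dots$ with $1\le\sum_{k\in I_i}\alpha_k\le2$. We show that the diameter of $\{x_k:k\in I_i\}$ tends to zero almost surely. The displacement within a block has three parts.

The gradient part has norm at most $(2\sum_{k\in I_i}\alpha_k\|g_k\|^2)^{1/2}$, which tends to zero by (29).

The gradient noise part is an increment of the martingale $\sum_k\alpha_k(G_k-g_k)$. This martingale is bounded in $L^2$ by (1), (23) and (29), so it converges.

For the curvature part, let $\mathcal M_i$ be the largest norm of a partial sum of $\beta_k\omega_kd_k$ over $I_i$. The inequalities of Doob and Burkholder, applied to each coordinate, followed by Hölder's inequality, give

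$$\mathbb E\mathcal M_i^3\le C\,\mathbb E\Big(\sum_{k\in I_i}\alpha_k\mu_k^2\Big)^{3/2}\le C\,\mathbb E\sum_{k\in I_i}\alpha_k\mu_k^3.$$

By (29), $\sum_i\mathbb E\mathcal M_i^3<\infty$, so $\mathcal M_i\to0$ almost surely. This proves the claim about the diameters.

Each block contains an index $k_i$ with $\mathcal R_{k_i}\le\sum_{k\in I_i}\alpha_k\mathcal R_k$, and this sum tends to zero almost surely. By (28), $g_{k_i}\to0$ and $\lambda_{k_i}^-\to0$. The gradient and the leftmost Hessian eigenvalue are Lipschitz functions of $x$, and the block diameters vanish. Hence $g_k\to0$ and $\lambda_k^-\to0$ along the entire sequence. ∎

### 3.2 Necessity of the Square-Root Stepsize

Theorem 3 already rules out square-summable $\{\beta_k\}$. We now show that the order $\sqrt{\alpha_k}$ cannot be reduced at all.

**Theorem 5.** *Let (1) and (25) hold with $\{\alpha_k/\rho_k\}$ nonincreasing, let $\beta_k/\sqrt{\alpha_k}\to0$, and let $\delta\in(0,1)$. There are a coercive $C^\infty$ function in $\mathcal F$ on $\mathbb R^3$ and a ball with the following property. If Algorithm 1 is started in this ball and run with exact gradients and Hessians, then with probability at least $1-\delta$ it has a strict saddle point as a limit point.*

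*Proof.* Set $V_k:=\sup_{j\ge k}\beta_j/\sqrt{\alpha_j}$. Let $f$ be the function that the proof of Theorem 3 builds from this sequence, before dilation. We first claim that there is a constant $Q$ such that every sequence covered by Lemma 2 satisfies

$$\sum_k\alpha_kV_k(\lambda_k^-)^2\le Q.\tag{30}$$

Outside the waiting zones, $v_k\ge1/(4\ell(s_k))$ and $\lambda_k^-\le L$. Inside them, the Hessian is block diagonal with transverse entry $1$. Its $p$-block has norm at most $C(v+|v'|)$, evaluated at $\psi(p_k')$. There $v$ is positive and $v''$ is bounded, so Taylor's theorem at $s\pm\sqrt{v(s)}$ gives $|v'(s)|\le C\sqrt{v(s)}$. In both cases,

$$(\lambda_k^-)^2\le C\,\ell(s_k)\,v_k.$$

By (14), (16) and (17), the $k$th term of (30) is therefore at most

$$C\,\ell(s_k)e^{-4\ell(s_k)}(s_{k+1}-s_k)\le C\,\frac{s_{k+1}-s_k}{\ell(s_k)}.$$

The claim follows from (9).

Take $R$ from Lemma 3 for this $Q$, and run Algorithm 1 on $f_R$ from a point of $R\mathcal B$. Modify the run by omitting the curvature step from the first $k$ at which $\sum_{j\le k}\alpha_jV_j\mu_j^2>Q$ onward. This decision is made before $\omega_k$ is drawn, so the curvature steps $e_k$ of the modified run are martingale differences. Since $\beta_j^2\le\alpha_jV_j^2$, they satisfy $\sum_{j\ge k}\|e_j\|^2\le QV_k$.

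By Lemmas 2 and 3, with probability at least $1-\delta$ the modified run has limit set $R\,\mathcal C$ and satisfies (30). It remains to show that the modification is never triggered on this event.

With exact Hessians,

$$B_k=\sum_{j<k}\pi_{kj}\nabla^2f_R(x_j),\qquad\pi_{kj}:=\rho_j\prod_{j<i<k}(1-\rho_i).$$

By telescoping, $\sum_{j<k}\pi_{kj}\le1$ and $\sum_{k>j}\rho_k\pi_{kj}\le\rho_j$. Concavity of the leftmost eigenvalue and Jensen's inequality give $\mu_k^2\le\sum_{j<k}\pi_{kj}(\lambda_j^-)^2$. Because $\alpha_kV_k/\rho_k$ is nonincreasing,

$$\sum_k\alpha_kV_k\mu_k^2\le\sum_j(\lambda_j^-)^2\,\frac{\alpha_jV_j}{\rho_j}\sum_{k>j}\rho_k\pi_{kj}\le\sum_j\alpha_jV_j(\lambda_j^-)^2\le Q.$$

So the modified run coincides with the original one, and its limit set contains strict saddle points. ∎

## 4 Conclusion

For objectives that are bounded below with Lipschitz gradient and Hessian, and for stepsizes satisfying (1), negative curvature steps yield an asymptotic guarantee that gradient noise does not. With nonincreasing stepsizes and exciting noise of bounded variance, SG is guaranteed to approach second-order stationarity along a subsequence exactly when $\sum\alpha_k/\log^2(k+1)=\infty$. No stepsizes in this class guarantee it along the entire sequence. Curvature noise with stepsize of order $\sqrt{\alpha_k}$ does, using one gradient sample and one Hessian sample per iteration. This recovers, almost surely, the deterministic guarantee of [9].

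These results are asymptotic and make no claim about performance on a finite budget. Algorithm 1 also stores a Hessian average, and it would be useful to obtain the same guarantee from one Hessian-vector product per iteration. We have not treated isotropic injected noise that is $o(\sqrt{\alpha_k})$ but not square summable.
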